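# Private convex optimization in $\ell_p$ for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private stochastic convex optimization when the domain is bounded, and the losses are Lipschitz, in the $\ell_p$ norm on $\mathbb R^d$, $2<p<\infty$. The known upper bounds come from Euclidean methods and become vacuous once $d^{1-1/p}$ exceeds $n\varepsilon$, where $n$ is the sample size. The optimal rate in high dimension has been an open problem. We determine the minimax excess risk in all dimensions, including its dependence on $\delta$, to within a factor depending only on $p$. For $d>n\varepsilon$ it is the smaller of $1$ and $\bigl(d\ln(1/\delta)/(n\varepsilon)^2\bigr)^{1/p}$, and it is attained by a first-order method. We also show that a private learner allowed to use non-linear prediction rules can compete with the $\ell_p$ ball of linear rules at a nearly optimal rate that does not depend on $d$.

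## 1 Introduction

In this section we ignore constant factors and powers of $\ln(1/\delta)$, and we write $N:=n\varepsilon$. A learner receives $n$ independent examples. It must output, with $(\varepsilon,\delta)$-differential privacy, a point that nearly minimizes an expected convex loss. The domain lies in the unit ball of $\ell_p^d$, and each loss is 1-Lipschitz in the same norm.

For $p=2$ the optimal excess risk is $1/\sqrt n+\sqrt d/N$ [4], and the same rate holds for $1<p<2$ [2, 5, 16]. In these spaces the squared norm is strongly convex. For $p>2$ the ball is flatter, and even the non-private rate changes: it is $\min\{d^{1/2-1/p}/\sqrt n,\;n^{-1/p}\}$ [19].

The best known private guarantee for $p>2$ [5, 16] is the one obtained by enclosing the domain in a Euclidean ball of radius $d^{1/2-1/p}$:
$$
\frac{d^{1/2-1/p}}{\sqrt n}+\frac{d^{1-1/p}}{N}. \tag{1}
$$
Bassily, Guzmán and Nandi [5] observed that it is nearly optimal in low dimension and left the high-dimensional case open. Voitovych et al. [24] later proved the lower bound
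$$
\min\Bigl\{1,\ \frac{d^{1-1/p}}{N},\ \Bigl(\frac d{N^2}\Bigr)^{1/p}\Bigr\}. \tag{2}
$$
For $d\gg N$ the two bounds are polynomially far apart. They do not even decide whether a fixed accuracy requires $\sqrt d$ or $d^{1-1/p}$ examples.

We show that (2) is the true price of privacy. For instance, if $p=4$ and $d=N^{4/3}$, then (1) is trivial, whereas our algorithm has excess risk $N^{-1/6}$. This algorithm is our main contribution. We also sharpen the dependence on $\delta$ in both (1) and (2), so that the upper and lower bounds agree up to a constant.

The algorithm writes a point of the $\ell_p$ ball as a sum of layers, one for each order of magnitude of the coordinates. A layer with small entries has a large Euclidean radius. However, the few large coordinates of a gradient hardly affect it, and after they are deleted the gradient has a small Euclidean norm. If each layer sees its own truncation of the gradient, then at the cost of an error $\gamma$ the product of the Euclidean radius and the Euclidean gradient norm becomes $\gamma^{1-p/2}$, in place of $d^{1/2-1/p}$. Optimizing $\gamma$ turns a Euclidean rate $\alpha$ into $\alpha^{2/p}$.

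Decomposition by magnitude is a classical tool of interpolation theory [6]. It was used for statistical query algorithms in [13], and related approximations by Hilbert space are studied in [20]. The other techniques we borrow are credited where they appear.

## 2 Main result

Fix $p\in(2,\infty)$ and set $q:=p/(p-1)$. Let $B_p$ be the unit ball of $\ell_p^d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $p$.

A *problem* consists of a non-empty closed convex set $W\subseteq B_p$, a measurable space $Z$, and a measurable loss $f:W\times Z\to\mathbb R$. Each $f(\cdot,z)$ is convex and 1-Lipschitz in $\|\cdot\|_p$. Such a function has a convex 1-Lipschitz extension to $\mathbb R^d$, so we can fix subgradients $\nabla f(w,z)\in B_q$. Subtracting a function of $z$, we may assume that $f$ is bounded.

For a distribution $P$ on $Z$ and a sample $S$, put
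$$
F(w):=\mathbb E_{z\sim P}f(w,z),\qquad F_S(w):=\frac1{|S|}\sum_{z\in S}f(w,z).
$$
The *excess risk* of a randomized algorithm $A:Z^n\to W$ is $\mathbb E F(A(S))-\min_W F$, where $S\sim P^n$.

Two samples are *neighbors* if they differ in one example. We call $A$ *private* if
$$
\mathbb P\{A(S)\in E\}\le e^{\varepsilon}\,\mathbb P\{A(S')\in E\}+\delta
$$
for all neighbors $S,S'$ and all events $E$. Throughout the paper,
$$
n\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le n^{-2},\qquad N:=n\varepsilon,\qquad L:=\min\{d,\ln(1/\delta)\}.
$$
In particular, $L\ge1$.

### Main theorem

The minimax excess risk of a problem is the infimum, over private algorithms, of the supremum of the excess risk over $P$. Let $\mathcal E$ be its supremum over all problems.

**Theorem 1.**
$$
\mathcal E\asymp
\begin{cases}
\min\Bigl\{1,\ \dfrac{d^{1/2-1/p}}{\sqrt n}+\dfrac{L^{1/p}d^{1-1/p}}{N}\Bigr\}&\text{if } d\le N,\\[3mm]
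\min\Bigl\{1,\ \Bigl(\dfrac{Ld}{N^2}\Bigr)^{1/p}\Bigr\}&\text{if } d>N.
\end{cases}
$$
*The lower bound holds already for $W=B_p$, $Z=B_q$ and $f(w,z)=-\langle w,z\rangle$.*

### Components of the theorem

The theorem follows from three statements, proved in §§4–5. Each holds for all $d$.

**Proposition 1.** *Every problem has a private algorithm that evaluates at most $n^2$ subgradients and whose excess risk is*
$$
\lesssim\Bigl(\frac1n+\frac{d\ln(1/\delta)}{N^2}\Bigr)^{1/p}.
$$

**Proposition 2.** *Every problem has a private algorithm with excess risk at most $7\mu$, where*
$$
\mu:=\max\Bigl\{\frac{d^{1/2-1/p}}{\sqrt n},\ \frac{16L^{1/p}d^{1/q}}N\Bigr\}.
$$

**Proposition 3.** *For the linear problem in Theorem 1, every private algorithm has worst-case excess risk*
$$
\gtrsim\frac{\min\{d,n\}^{1/2-1/p}}{\sqrt n}+\Pi,\qquad\text{where}\quad 
\Pi:=\min\Bigl\{1,\ \frac{L^{1/p}d^{1/q}}N,\ \Bigl(\frac{Ld}{N^2}\Bigr)^{1/p}\Bigr\}.
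$$

The ratio of the second term of $\Pi$ to the third is $(d/N)^{1-2/p}$, which explains the change of regime at $d=N$.

## 3 Implications for linear prediction

Suppose the examples are pairs $(x,y)$ with $x\in B_q$. A prediction $u\in\mathbb R$ incurs a loss $\ell(u,y)$ that is convex and 1-Lipschitz in $u$. The *regret* of a prediction rule $h:B_q\to\mathbb R$ is
$$
\sup_{w\in B_p}\mathbb E\bigl[\ell(h(x),y)-\ell(\langle w,x\rangle,y)\bigr].
$$
If the learner must output some $w\in B_p$, Theorem 1 gives the worst-case rate. Indeed, the loss $|1-u|$ equals $1-u$ on $[-1,1]$, so the lower bound applies. Such a learner has constant worst-case regret once $d\ge N^2$.

For $p=2$, the dependence on $d$ is known to disappear when the output is unconstrained [17, 21, 1]. The decomposition behind Proposition 1 gives a counterpart for $p>2$, proved in §6.

**Theorem 2.** *For every $d$ and every such loss, there is a private algorithm that outputs a prediction rule with expected regret*
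$$
\lesssim\Bigl(\frac{\sqrt{\ln(1/\delta)}}{N}\Bigr)^{1/p}.
$$
*Conversely, if $\ell(u,y)=|u-y|$, $N\ge1$ and $d\ge\lceil10N\rceil$, then every private algorithm has expected regret $\gtrsim N^{-1/p}$ for some distribution.*

## 4 Geometry of the $\ell_p$ ball

### Layers

Set $J:=\lceil(\log_2d)/p\rceil$ and $a_l:=2^ld^{-1/p}$ for $l=0,\dots,J$, so that $a_J\ge1$. We work in the Euclidean space $H:=(\mathbb R^d)^{J+1}$, with elements $v=(v_0,\dots,v_J)$. Define a box $Q\subseteq H$ and a linear map $T:H\to\mathbb R^d$ by
$$
Q:=\{v:\|v_l\|_\infty\le a_l^{p/2}\text{ for all }l\},\qquad Tv:=\sum_la_l^{1-p/2}v_l.
$$
For $\gamma>0$, define $\Phi_\gamma:B_q\to H$ and the number $G_\gamma>0$ by
$$
\Phi_\gamma(x)_{l,i}:=a_l^{1-p/2}\,x_i\,\mathbf 1\{a_l\ge\gamma|x_i|^{q-1}\},\qquad G_\gamma^2:=\frac{\gamma^{2-p}}{1-2^{2-p}}.
$$
Without the indicator, $\Phi_\gamma$ would be the adjoint of $T$.

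**Lemma 1.** *For all $x\in B_q$, $v,v'\in Q$ and $\gamma>0$,*
$$
\|\Phi_\gamma(x)\|_2\le G_\gamma,\qquad |\langle Tv,x\rangle-\langle v,\Phi_\gamma(x)\rangle|\le2\gamma, \tag{3}
$$
$$
\|Tv-Tv'\|_p\le4\gamma+G_\gamma\|v-v'\|_2. \tag{4}
$$

*Proof.* Coordinates with $x_i=0$ contribute nothing. For the others put $\tau_i:=\gamma|x_i|^{q-1}$. Summing a geometric series and using $2+(q-1)(2-p)=q$, we get
$$
\|\Phi_\gamma(x)\|_2^2=\sum_ix_i^2\sum_{l:\,a_l\ge\tau_i}a_l^{2-p}\le\sum_i\frac{x_i^2\,\tau_i^{2-p}}{1-2^{2-p}}=G_\gamma^2\|x\|_q^q.
$$
Since $v\in Q$,
$$
|\langle Tv,x\rangle-\langle v,\Phi_\gamma(x)\rangle|\le\sum_i|x_i|\sum_{l:\,a_l<\tau_i}a_l\le2\sum_i|x_i|\tau_i=2\gamma\|x\|_q^q.
$$
This proves (3). To obtain (4), apply (3) to $v$ and $v'$ and take the supremum over $x\in B_q$. ∎

The dimension of $H$ is of order $d\log d$. To avoid paying for the logarithm we exploit the sparsity of the higher layers, by means of the norm
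$$
\|v\|_\diamond^2:=\sum_l\Bigl(\|v_l\|_2^2+a_l^{p/2}\|v_l\|_{4/3}^2\Bigr).
$$
Let $\|\cdot\|_*$ be its dual norm, so that $\|\cdot\|_*\le\|\cdot\|_2\le\|\cdot\|_\diamond$. Put $\psi:=\frac32\|\cdot\|_\diamond^2$.

**Lemma 2.**

(a) *Every $w\in B_p$ equals $Tv$ for some $v\in Q$ with $\|v\|_\diamond\le R$, where $R^2:=2(1+2^p)^{3/2}$.*

(b) *The function $\psi$ is 1-strongly convex with respect to $\|\cdot\|_\diamond$.*

(c) *A standard Gaussian vector $\xi$ in $H$ satisfies $\mathbb E\|\xi\|_*^2\le4d$.*

*Proof.* (a) Assign coordinate $i$ to the least $l$ with $|w_i|\le a_l$. Put $v_{l,i}:=a_l^{p/2-1}w_i$ for this $l$, and $v_{l,i}:=0$ for the others. Then $v\in Q$ and $Tv=w$.

Let $s_l$ be the number of coordinates assigned to $l$, and let $m_l:=s_la_l^p$. We have $m_0\le1$. A coordinate assigned to $l\ge1$ has $a_l<2|w_i|$, so $\sum_lm_l\le1+2^p$. The claim follows because
$$
\|v_l\|_2^2\le m_l,\qquad a_l^{p/2}\|v_l\|_{4/3}^2\le a_l^{3p/2}s_l^{3/2}=m_l^{3/2}.
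$$

(b) For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ [3]. Apply this to each summand of $\|\cdot\|_\diamond^2$.

(c) By the Hölder and Cauchy–Schwarz inequalities, $\|\xi\|_*^2\le\sum_la_l^{-p/2}\|\xi_l\|_4^2$. Now $\mathbb E\|\xi_l\|_4^2\le\sqrt{3d}$ and $\sum_la_l^{-p/2}\le2\sqrt d$. ∎

### Uniform convexity and concentration

For Proposition 2 we need the regularizer
$$
\omega(w):=\|w\|_p^p+d^{2/p-1}\|w\|_2^2,
$$
which takes values in $[0,2]$ on $B_p$. Densities on $W$ are taken with respect to Lebesgue measure on its affine hull. The following argument is due to Maurey [18] and to Bobkov and Ledoux [7].

**Lemma 3.** *Let $V=\varphi+d\cdot\omega$, with $\varphi$ convex and continuous on $W$, and let $\pi$ have density proportional to $e^{-V}$ on $W$. If $h$ is $\Lambda$-Lipschitz in $\|\cdot\|_p$ and $\tau:=\Lambda d^{-1/p}$, then*
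$$
\ln\mathbb E_\pi e^{h-\mathbb E_\pi h}\le\min\{2\tau^q,\ \tau^2/2\}.
$$

*Proof.* Denote the right-hand side by $c$. For $w,w'\in W$ put $y:=d^{1/p}\|w-w'\|_p/2$. Clarkson's inequality [11],
$$
\Bigl\|\frac{w+w'}2\Bigr\|_p^p+\Bigl\|\frac{w-w'}2\Bigr\|_p^p\le\frac{\|w\|_p^p+\|w'\|_p^p}2,
$$
together with the parallelogram identity and $\|\cdot\|_2\ge\|\cdot\|_p$, gives
$$
\frac{V(w)+V(w')}2-V\Bigl(\frac{w+w'}2\Bigr)\ge y^p+y^2\ge\tau y-\frac c2\ge\frac{h(w')-h(w)-c}2.
$$
Hence the Prékopa–Leindler inequality applies to $e^{-h-V}$, $e^{h-c-V}$ and $e^{-V}$. It yields $\mathbb E_\pi e^{-h}\cdot\mathbb E_\pi e^{h}\le e^c$. Finally, $\mathbb E_\pi e^{-h}\ge e^{-\mathbb E_\pi h}$. ∎

## 5 Proof of Theorem 1

We use two standard facts.

* **Gaussian composition** [9]. Suppose $b$ adaptively chosen vector statistics each change by at most $\Delta$ in Euclidean norm between neighbors, and each is released with independent $\mathcal N(0,\sigma^2I)$ noise. With $\rho:=b\Delta^2/(2\sigma^2)$, the whole release is $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta)$-differentially private.
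* **Stability** [8]. If $|\mathbb Ef(A(S),z)-\mathbb Ef(A(S'),z)|\le\Delta$ for all neighbors $S,S'$ and all $z$, then $\mathbb E[F(A(S))-F_S(A(S))]\le\Delta$.

### The layered algorithm

Let $K:=\{v\in Q:Tv\in W\}$. This set is convex and compact, and $TK=W$ by Lemma 2(a). Put
$$
\rho:=\frac{\varepsilon^2}{16\ln(1/\delta)},\qquad \nu(b):=\frac1b+\frac d{\rho b^2},\qquad A_t:=\frac{t(t+1)}2.
$$
The basic routine is regularized dual averaging [25] on $K$, with gradients passed through $\Phi_\gamma$. As in [23], the noise is calibrated in the Euclidean norm, while its cost is measured in the dual norm of the regularizer.

> **Layered descent**
>
> **Parameters:** a sample $S$ of size $b$, a center $c\in H$, and $\gamma,\lambda>0$.
>
> Set $\sigma^2:=2G_\gamma^2/(\rho b)$.
>
> FOR $t=1,\dots,b$:
>
> $\qquad$ Let $v_t$ minimize $\sum_{s<t}s\langle g_s,v\rangle+A_t\lambda\psi(v-c)$ over $v\in K$.
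>
> $\qquad$ Draw a fresh standard Gaussian vector $\xi_t\in H$.
>
> $\qquad$ Set $g_t:=\frac1b\sum_{z\in S}\Phi_\gamma(\nabla f(Tv_t,z))+\sigma\xi_t$.
>
> END FOR.
>
> Output $\bar v:=A_b^{-1}\sum_t t\,v_t$.

From here on, subscripts of $v$ denote iterations or stages, not layers.

**Lemma 4.** *Layered descent is private. Let $\hat v$ minimize $U(v):=F_S(Tv)+\lambda\psi(v-c)$ over $K$, and write $G:=G_\gamma$. For every $S$,*
$$
\mathbb E\,\lambda\psi(\bar v-\hat v)\le12\gamma+\frac{96G^2\nu(b)}\lambda. \tag{5}
$$
*If $S\sim P^b$, then for every fixed $u\in K$,*
$$
\mathbb EF(T\hat v)\le F(Tu)+\lambda\psi(u-c)+8\gamma+\frac{2G^2}{\lambda b}. \tag{6}
$$

*Proof.* By (3), the average in $g_t$ changes by at most $2G/b$ between neighbors. Gaussian composition therefore applies with our $\rho$, and $\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon$. The output is a function of $g_1,\dots,g_b$, so it is private.

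To prove (5), put $M_0:=0$ and $M_t(v):=\sum_{s\le t}s\langle g_s,v\rangle+A_t\lambda\psi(v-c)$. The point $v_t$ minimizes the $A_t\lambda$-strongly convex function $M_{t-1}+t\lambda\psi(\cdot-c)$ over $K$. So, for $v\in K$,
$$
\begin{aligned}
M_t(v)&\ge M_{t-1}(v_t)+t\lambda\psi(v_t-c)+\frac{A_t\lambda}2\|v-v_t\|_\diamond^2+t\langle g_t,v\rangle\\
&\ge\min_KM_{t-1}+t\bigl(\lambda\psi(v_t-c)+\langle g_t,v_t\rangle\bigr)-\frac{\|g_t\|_*^2}\lambda,
\end{aligned}
$$
where we used $t^2\le2A_t$. Minimizing over $v$ and summing over $t$ gives
$$
\sum_tt\bigl(\langle g_t,v_t-\hat v\rangle+\lambda\psi(v_t-c)-\lambda\psi(\hat v-c)\bigr)\le\frac1\lambda\sum_t\|g_t\|_*^2. \tag{7}
$$
For fixed $S$, the vector $\xi_t$ is independent of $v_t-\hat v$. By (3) and the convexity of the losses,
$$
\mathbb E\langle g_t,v_t-\hat v\rangle\ge\mathbb EF_S(Tv_t)-F_S(T\hat v)-4\gamma.
$$
By Lemma 2(c), $\mathbb E\|g_t\|_*^2\le2G^2+8d\sigma^2\le16G^2b\,\nu(b)$. Dividing (7) by $A_b\ge b^2/2$ and using the convexity of $U$, we obtain
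$$
\mathbb EU(\bar v)-U(\hat v)\le4\gamma+\frac{32G^2\nu(b)}\lambda.
$$
Since $U$ is $\lambda$-strongly convex, $\lambda\psi(\bar v-\hat v)\le3(U(\bar v)-U(\hat v))$. This proves (5).

To prove (6), let $\hat v'$ be the minimizer for a neighbor of $S$, and put $\Delta:=\|T\hat v-T\hat v'\|_p$. Adding the strong convexity inequalities for the two objectives gives $\lambda\|\hat v-\hat v'\|_\diamond^2\le2\Delta/b$. By (4),
$$
\Delta\le4\gamma+\sqrt{\frac{2G^2\Delta}{\lambda b}}\le4\gamma+\frac\Delta2+\frac{G^2}{\lambda b}.
$$
Thus $\Delta\le8\gamma+2G^2/(\lambda b)$. Combine stability with $F_S(T\hat v)\le U(\hat v)\le U(u)$ to get (6). ∎

### Proof of Proposition 1

We use iterative localization [14, 2], decreasing the truncation error from stage to stage. Let $\gamma:=\nu(n)^{1/p}$ and $I:=\lfloor\log_2n\rfloor$. For $i=1,\dots,I$ set
$$
b_i:=\lfloor2^{-i}n\rfloor,\qquad\gamma_i:=2^{-i}\gamma,\qquad\lambda_i:=2^{(p+1)i}\gamma,\qquad G_i:=G_{\gamma_i}.
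$$
Take disjoint batches $S_1,\dots,S_I$ of sizes $b_1,\dots,b_I$ from the sample. Starting from $c_0:=0$, let $c_i$ be the output of layered descent with parameters $(S_i,c_{i-1},\gamma_i,\lambda_i)$. The algorithm returns $Tc_I\in W$.

It evaluates $\sum_i b_i^2\le n^2$ subgradients. It is private because each example enters at most one stage, and the later stages only post-process that stage's output.

Since $b_i\ge2^{-i-1}n$, we have $\nu(b_i)\le4^{i+1}\gamma^p$, and hence
$$
\frac{G_i^2\,\nu(b_i)}{\lambda_i}\lesssim\frac{2^{(p-2)i}\gamma^{2-p}\cdot4^i\gamma^p}{2^{(p+1)i}\gamma}=2^{-i}\gamma. \tag{8}
$$
Let $\hat v_i$ be the exact minimizer at stage $i$. Let $\hat v_0\in K$ be the point that Lemma 2(a) assigns to a minimizer of $F$ on $W$, and put $\lambda_0:=\gamma$. Then
$$
\mathbb E\,\lambda_i\psi(\hat v_i-c_i)\lesssim2^{-i}\gamma,\qquad i=0,\dots,I. \tag{9}
$$
For $i=0$ this is Lemma 2(a), and for $i\ge1$ it follows from (5) and (8).

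The batch $S_i$ is independent of $(\hat v_{i-1},c_{i-1})$, so we may apply (6) conditionally, with $u=\hat v_{i-1}$. As $\lambda_i=2^{p+1}\lambda_{i-1}$, bounds (8) and (9) give
$$
\mathbb EF(T\hat v_i)-\mathbb EF(T\hat v_{i-1})\lesssim2^{-i}\gamma.
$$
Summing over $i$, we find $\mathbb EF(T\hat v_I)-\min_WF\lesssim\gamma$.

It remains to pass from $\hat v_I$ to $c_I$. By (4),
$$
F(Tc_I)-F(T\hat v_I)\le4\gamma_I+G_I\|c_I-\hat v_I\|_\diamond\le4\gamma_I+\frac{G_I^2}{\lambda_I}+\lambda_I\psi(c_I-\hat v_I).
$$
Since $b_I=1$, we have $\nu(b_I)\ge1$, so (8) and (9) show that the right-hand side has expectation $\lesssim\gamma$. The excess risk is therefore $\lesssim\gamma=\nu(n)^{1/p}$. ∎

### Proof of Proposition 2

We use the regularized exponential mechanism of [15, 16]. The $p$-th power in $\omega$ is what replaces their factor $\sqrt{\ln(1/\delta)}$ by $L^{1/p}$.

The algorithm draws its output from the density $\pi_S\propto e^{-V_S}$ on $W$, where
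$$
V_S:=\frac d\mu F_S+d\cdot\omega.
$$
For neighbors $S,S'$, the function $h:=V_{S'}-V_S$ is Lipschitz with constant $\Lambda:=2d/(\mu n)$. By the choice of $\mu$,
$$
\tau:=\Lambda d^{-1/p}\le\frac{\varepsilon}{8L^{1/p}}.
$$

*Privacy.* Write $\mathbb E_S$ for expectation under $\pi_S$, and let
$$
X:=\ln\frac{\pi_S}{\pi_{S'}}=(h-\mathbb E_Sh)+\ln\mathbb E_Se^{-(h-\mathbb E_Sh)}.
$$
It suffices to show that $\pi_S\{X>\varepsilon\}\le\delta$. If $L=d$, then $X\le\max h-\min h\le2\Lambda\le\varepsilon/4$.

Otherwise $L=\ln(1/\delta)$. Take $t:=2L/\varepsilon\ge1$, so that $t\tau\le L^{1/q}/4$. Lemma 3, applied to $th$ and to $-h$, gives
$$
\ln\mathbb E_Se^{tX}\le2(t\tau)^q+2t\tau^q\le4(t\tau)^q\le L.
$$
By Markov's inequality, $\pi_S\{X>\varepsilon\}\le e^{L-t\varepsilon}=\delta$.

*Empirical risk.* Let $V:=V_S-\min V_S$. Contracting $W$ towards the minimizer by a factor $s\in(0,1)$ and using convexity gives $\int e^{-V}\ge s^d\int e^{-sV}$. By Jensen's inequality, $(1-s)\mathbb E_SV\le d\ln(1/s)$. Letting $s\to1$ gives $\mathbb E_SV\le d$. Since $0\le\omega\le2$, it follows that
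$$
\mathbb E_SF_S-\min_WF_S\le3\mu.
$$

*Stability.* Let $\Delta$ be the supremum of $|\mathbb E_{S'}\varphi-\mathbb E_S\varphi|$ over 1-Lipschitz $\varphi$, and let $D$ denote the Kullback–Leibler divergence. The variational formula for $D$ and Lemma 3 give
$$
t\Delta\le D(\pi_{S'}\|\pi_S)+t^2d^{-2/p}/2\qquad\text{for all }t>0.
$$
Hence $\Delta^2\le2d^{-2/p}D(\pi_{S'}\|\pi_S)$. On the other hand,
$$
D(\pi_{S'}\|\pi_S)+D(\pi_S\|\pi_{S'})=\mathbb E_Sh-\mathbb E_{S'}h\le\Lambda\Delta.
$$
Therefore $\Delta\le2d^{-2/p}\Lambda=4d^{1-2/p}/(\mu n)\le4\mu$. As $\mathbb E\min_W F_S\le\min_W F$, the excess risk is at most $3\mu+4\mu$. ∎

### Proof of Proposition 3

Here $F(w)=-\langle w,\mathbb Ez\rangle$ and $\min_{B_p}F=-\|\mathbb Ez\|_q$. We write $w$ for the output of the algorithm.

*Step 1: the non-private term.* This bound is classical [19], and we include a short proof. Put $s:=\min\{d,n\}$ and $\beta:=\frac14\sqrt{s/n}$, and draw $\chi$ uniformly from $\{\pm1\}^s$. An example is $\pm e_i$, where $i$ is uniform on $\{1,\dots,s\}$ and the sign has mean $\beta\chi_i$.

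If $Y_i$ is the sum of the $i$-th coordinates of the examples, then $\mathbb E[\chi_i\mid S]=\tanh(Y_i\operatorname{artanh}\beta)$. Its second moment is at most
$$
4\beta^2\bigl(n/s+(n\beta/s)^2\bigr)=17/64<(2/3)^2.
$$
Since $q<2$, we get $\mathbb E\langle w,\chi\rangle\le\mathbb E\|\mathbb E[\chi\mid S]\|_q\le\frac23s^{1/q}$. The average excess risk is thus at least
$$
\frac\beta s\cdot\frac{s^{1/q}}3=\frac{s^{1/2-1/p}}{12\sqrt n}.
$$

*Step 2: changing one atom.* If two samples differ in at most $C$ examples, iterating the definition of privacy gives
$$
\mathbb P\{A(S)\in E\}\le e^{C\varepsilon}\,\mathbb P\{A(S')\in E\}+Ce^{(C-1)\varepsilon}\delta. \tag{10}
$$
If $C$ is binomial with $n$ trials and mean $r$, then $e^\varepsilon-1\le2\varepsilon$ implies
$$
\mathbb Ee^{C\varepsilon}\le e^{2r\varepsilon},\qquad\mathbb E\,Ce^{(C-1)\varepsilon}\le re^{2r\varepsilon}. \tag{11}
$$
Suppose two distributions differ only in the location of an atom of mass $r/n$, where $r\le\frac1{10}\min\{n,1/\varepsilon\}$. By (10) and (11), the total variation distance between the two laws of the output is at most
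$$
e^{2r\varepsilon}-1+r\delta e^{2r\varepsilon}\le1/2. \tag{12}
$$
Take the largest such $r$, place the atom at $e_1$ or at $-e_1$, and put the remaining mass at $0$. By (12), one of these two distributions gives excess risk at least
$$
\frac r{2n}=\frac1{20}\min\{1,1/N\}. \tag{13}
$$

*Step 3: parameters.* It remains to prove a lower bound $\gtrsim\Pi$. We may assume $d\le n^2$, since $\Pi=1$ already at $d=n^2$ and further coordinates can be left unused.

Put $\eta:=\min\{1/2500,\,(2-q)/8\}$. We may also assume $L\ge4/\eta$. Otherwise either $d\lesssim1$, and (13) suffices, or $n\le\delta^{-1/2}\lesssim1$, and Step 1 suffices. Define
$$
m_*:=\max\bigl\{1,\min\{d/N,\sqrt{d/L}\}\bigr\},\qquad m:=\max\{1,\lfloor\eta m_*\rfloor\},
$$
$$
M:=\Bigl\lfloor\frac d{m_*^2L}\Bigr\rfloor,\qquad k:=\Bigl\lfloor\frac dM\Bigr\rfloor,\qquad r:=\min\Bigl\{\frac{\eta L}\varepsilon,\frac n{Mm}\Bigr\},\qquad t:=\frac{\sqrt k}{12m}.
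$$
Since $m_*^2L\le d$, these satisfy
$$
M\ge\frac d{2m_*^2L},\qquad k\ge\frac{m_*^2L}2,\qquad \frac{\eta m_*}2\le m\le m_*\le n.
$$
We claim that $\zeta:=e^{2r\varepsilon}(e^{-t^2/2}+r\delta)$ satisfies
$$
m\zeta^{1/q}\le1/24. \tag{14}
$$
First, $m^qr\delta\le n^q\delta\le\delta^{1-q/2}\le e^{-4\eta L}$. Next, $t^2/2\ge(m_*/m)^2L/576$, and there are two cases.

* If $m=1$, then $m^qe^{-t^2/2}\le e^{-L/576}\le e^{-4\eta L}$.
* If $m>1$, then $L<d$, so $m^q\le n^2\le1/\delta=e^L$. Also $m_*/m\ge1/\eta$, so $t^2/2\ge2L$. Again $m^qe^{-t^2/2}\le e^{-4\eta L}$.

Thus $m^q\zeta\le2e^{-2\eta L}\le2e^{-8}<24^{-q}$, which is (14).

*Step 4: the hard distribution.* We use a direct sum of fingerprinting instances [10, 12]. As in [22], repeated examples provide the dependence on $\delta$.

Choose $M$ disjoint blocks of $k$ coordinates. Independently for each block $b$, draw $\theta_b$ uniformly from $[-1,1]^k$. Given $\theta_b$, draw $x_{b1},\dots,x_{bm}\in\{\pm1\}^k$ with independent entries and mean $\theta_b$. Regard these as vectors in $\mathbb R^d$ supported on block $b$.

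Let $P$ give mass $r/n$ to each $k^{-1/q}x_{bj}$ and the remaining mass to $0$. Then $\mathbb Ez=(r/n)k^{-1/q}X$, where $X:=\sum_{b,j}x_{bj}$. By the Hölder and Jensen inequalities,
$$
\mathbb E\|X\|_q\ge(Mk)^{-1/p}\,\mathbb E\|X\|_1\ge\frac m2(Mk)^{1/q}. \tag{15}
$$

Let $w_b$ and $X_b$ be the restrictions of $w$ and $X$ to block $b$. Given all the $x_{bj}$, the output $w$ is independent of $\theta_b$. By Laplace's rule of succession, the conditional mean of $\theta_b$ is $X_b/(m+2)$. Hence
$$
\mathbb E\langle w,X\rangle=\frac{m+2}2\sum_{b,j}\mathbb E\langle w_b,x_{bj}-\theta_b\rangle. \tag{16}
$$

Let $E_{bj}$ be the event $\langle w_b,x_{bj}-\theta_b\rangle>t\|w_b\|_2$. To bound its probability, generate the sample by first drawing the indices of the atoms, and replace each example with index $(b,j)$ by $0$. Given the indices and the $\theta$'s, the output on the modified sample is independent of $x_{bj}$. By Hoeffding's inequality, the corresponding event for that output has conditional probability at most $e^{-t^2/2}$. Now (10) and (11) give $\mathbb P(E_{bj})\le\zeta$.

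We always have
$$
\langle w_b,x_{bj}-\theta_b\rangle\le t\|w_b\|_2+2\|w_b\|_1\mathbf 1_{E_{bj}}.
$$
Since $w\in B_p$, the Hölder and Jensen inequalities give, for each $j$,
$$
\sum_b\|w_b\|_2\le\frac{(Mk)^{1/q}}{\sqrt k},\qquad
\mathbb E\sum_b\|w_b\|_1\mathbf 1_{E_{bj}}\le\mathbb E\Bigl(k\sum_b\mathbf 1_{E_{bj}}\Bigr)^{1/q}\le(Mk\zeta)^{1/q}.
$$
Substituting into (16) and using (14), we obtain
$$
\mathbb E\langle w,X\rangle\le\frac{3m}2(Mk)^{1/q}\Bigl(\frac{mt}{\sqrt k}+2m\zeta^{1/q}\Bigr)\le\frac m4(Mk)^{1/q}.
$$
Together with (15), this shows that the average excess risk is at least
$$
\frac{rmM^{1/q}}{4n}=\frac{M^{-1/p}}4\min\Bigl\{\frac{\eta LmM}N,1\Bigr\}\gtrsim\Bigl(\frac{m_*^2L}d\Bigr)^{1/p}\min\Bigl\{\frac d{m_*N},1\Bigr\}.
$$
If $d\le N$, then $m_*=1$ and the last expression equals $L^{1/p}d^{1/q}/N$. If $d>N$, it equals $\min\{(Ld/N^2)^{1/p},1\}$. In both cases it is at least $\Pi$. ∎

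### Completing the proof

Proposition 3 gives the lower bound in Theorem 1. For the upper bound, note that a constant output is private and has excess risk at most $2$. If $d\le N$, use this and Proposition 2.

If $d>N$, we may assume $Ld<N^2$. Then $L<d$, so $L=\ln(1/\delta)$. Moreover, $1/n\le1/N\le Ld/N^2$. Proposition 1 now gives excess risk $\lesssim(Ld/N^2)^{1/p}$. ∎

## 6 Proof of Theorem 2

We compose $\Phi_\gamma$ with a random projection, the device used for $p=2$ in [1]. We also use the Euclidean theorem of [4]: for convex $\Lambda$-Lipschitz losses on the Euclidean unit ball of $\mathbb R^k$, some private algorithm has excess risk at most an absolute constant times
$$
\Lambda\Bigl(\frac1{\sqrt n}+\frac{\sqrt{k\ln(1/\delta)}}N\Bigr).
$$

### Upper bound

Let $\kappa:=N/\sqrt{\ln(1/\delta)}$, so that $\kappa\le n$. If $\kappa<1$, the rule $h=0$ suffices. Otherwise put $k:=\lceil\kappa\rceil$, $\gamma:=\kappa^{-1/p}$ and $G:=G_\gamma$.

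Let $\Gamma:H\to\mathbb R^k$ be a matrix with independent $\mathcal N(0,1/k)$ entries, drawn independently of the data. Write $u^\circ$ for the projection of $\Gamma u$ onto the Euclidean unit ball.

For $u,u'$ in the Euclidean unit ball of $H$, the variable $\langle\Gamma u,\Gamma u'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2/k$. Also,
$$
\mathbb E\|\Gamma u-u^\circ\|_2^2\le\mathbb E\bigl(\|\Gamma u\|_2^2-\|u\|_2^2\bigr)^2\le2/k.
$$
By the triangle and Cauchy–Schwarz inequalities,
$$
\mathbb E\,\bigl|\langle u^\circ,(u')^\circ\rangle-\langle u,u'\rangle\bigr|\le3\sqrt{2/k}. \tag{17}
$$

Run the algorithm of [4] over the rules
$$
h_\theta(x):=RG\,\bigl\langle\theta,(\Phi_\gamma(x)/G)^\circ\bigr\rangle,\qquad\|\theta\|_2\le1.
$$
Their losses are convex and $RG$-Lipschitz in $\theta$, so the algorithm is private for every $\Gamma$.

Let $w\in B_p$ be an optimal linear rule, choose $v$ for it by Lemma 2(a), and compare with $\theta=(v/R)^\circ$. By (3) and (17), the expected regret is
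$$
\lesssim\gamma+G\Bigl(\frac1{\sqrt k}+\frac1{\sqrt n}+\frac{\sqrt k}\kappa\Bigr)\lesssim\gamma+\gamma^{1-p/2}\kappa^{-1/2}=2\kappa^{-1/p}.
$$

### Lower bound

Let $s:=\lceil10N\rceil$ and draw $\chi$ uniformly from $\{\pm1\}^s$. Let $(x,y)$ be uniform on the pairs $(e_i,\chi_is^{-1/p})$, $i\le s$. The rule $w=s^{-1/p}\chi\in B_p$ has zero loss.

Flipping $\chi_i$ moves one atom of mass $1/s$. By (12), this changes the law of the output $h$ by at most $1/2$ in total variation. Hence $\mathbb E|h(e_i)-\chi_is^{-1/p}|\ge s^{-1/p}/2$ for every $i$, and the average regret is $\gtrsim N^{-1/p}$. ∎

## 7 Other models and other norms

If a logarithmic increase in dimension is acceptable, §4 gives a black-box reduction to the Euclidean case. Let $K':=\{v\in K:\|v\|_2\le R\}$ and
$$
\tilde f(v,z):=\min_{u\in K'}\bigl(f(Tu,z)+G_\gamma\|v-u\|_2\bigr).
$$
This loss is convex and $G_\gamma$-Lipschitz in the Euclidean norm. By (4), on $K'$ it lies between $f(Tv,z)-4\gamma$ and $f(Tv,z)$. By Lemma 2(a), $TK'=W$.

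Suppose a Euclidean method in dimension $d(J+1)$ has excess risk at most $\alpha$ times the product of the radius and the Lipschitz constant. Run it on $(K',\tilde f)$ with $\gamma=\alpha^{2/p}$ and apply $T$ to its output. The excess risk for the original problem is at most
$$
4\gamma+RG_\gamma\alpha\lesssim\alpha^{2/p}.
$$
Every property of the method that survives post-processing is inherited, including local privacy, user-level privacy and replicability.

Proposition 1 also holds for $d\times d$ matrices with the Schatten $p$-norm, with $d^2$ in place of $d$ in the bound. In Lemmas 1 and 2, replace coordinates by singular values and $\ell_r$ norms by Schatten norms. The strong convexity result of [3] covers this case. In Lemma 2(c) we have $\mathbb E\|\xi_l\|_4^4=d^2(2d+1)\le3d^3$, so $4d$ becomes $4d^2$. The rest of the proof is unchanged.

We do not claim that these extensions are optimal. We also do not know whether Proposition 1 holds for every norm whose modulus of convexity is of power type $p$, or whether the factor $(\ln(1/\delta))^{1/(2p)}$ in Theorem 2 is necessary.
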